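\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Strongly Universal Broadcasting on $1$-Activating Channels\\ without Control Bits or Collision Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic broadcasting on multiple-access channels against leaky-bucket adversaries that activate at most one station per round.
An algorithm has strongly universal latency if its latency is bounded for every injection rate $\rho<1$ and has a bound independent of the number~$n$ of stations for small rates.
Aldawsari, Chlebus and Kowalski conjectured that this requires control bits in messages.
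We disprove the conjecture by a full-sensing algorithm that uses no control bits, collision detection, names of stations, or knowledge of~$n$.
We also show that ad-hoc channels admit bounded latency without control bits and collision detection, for $\rho<\frac25$ by a full-sensing algorithm and for $\rho<\frac17$ by an activation-based one.
No positive rate was known in this setting, and the best published rate without control bits was $\frac38$, which used collision detection.
If stations know their names and~$n$, then these two algorithms can also be made strongly universal, with latency independent of~$n$ in the same ranges of rates.

\medskip
\noindent
\textbf{Key words:}
multiple-access channel, adversarial packet injection, plain-packet algorithm, collision detection, packet latency.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study deterministic broadcasting on a shared channel whose stations have few means of coordination.
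A message is a bare packet, and the feedback tells only whether a packet was heard.
The question is whether packet latency can still be independent of the number of stations.

The adversarial approach to queuing originates with Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}.
Chlebus et al.~\cite{CKR} applied it to deterministic broadcasting on perpetual channels, which have $n$ named stations.
Their algorithm \textsc{Round-Robin-Withholding} (RRW) handles all injection rates below~$1$, with a latency that grows with~$n$.
Anantharamu et al.~\cite{ACKR} estimated the latency of this and related algorithms.

Anantharamu and Chlebus~\cite{AC} introduced ad-hoc channels, which have an unbounded supply of anonymous stations, at most one of which is activated in a round.
They obtained bounded latency for rates up to~$\frac12$ with algorithm \textsc{Queue-Backoff}, which uses control bits.
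They also gave two plain-packet algorithms, that is, algorithms without control bits.
These are the activation-based \textsc{Counting-Backoff}, for rates below~$\frac13$, and the full-sensing \textsc{Quadruple-Round}, for rates up to~$\frac38$.
Both rely on collision detection.
They asked whether a plain-packet algorithm can handle any positive rate without it.
They also showed that no algorithm for these channels handles rate~$\frac34$, and that acknowledgment-based ones fail at every positive rate once bursts are large enough.

Aldawsari et al.~\cite{ACK} executed ad-hoc algorithms on $1$-activating perpetual channels.
They showed that \textsc{Quadruple-Round} then has bounded latency for rates below~$\frac37$.
They also showed that \textsc{Queue-Backoff} has latency at most $\frac{\rho n}{(1-\rho)^2}+\frac{\beta}{1-\rho}$ for each rate $\rho<1$ and burstiness component~$\beta$, which makes its latency strongly universal.
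Their Conjecture~1 asserts that plain-packet algorithms cannot have strongly universal latency on these channels.

We disprove this conjecture and answer the question of~\cite{AC} in the affirmative.
Table~\ref{tab:results} lists the results.
Algorithm \textsc{Search-Withholding} is an ad-hoc algorithm that is a counterexample to the conjecture as it stands.
The last two rows show what else is possible when stations use their names and~$n$, as token algorithms do.
The latency can then be independent of~$n$ for all rates below~$\frac25$, and the conjecture fails even for activation-based algorithms.

\begin{table}[ht]
\centering
\begin{tabular}{llcccc}
\hline
Algorithm & Category & Names and $n$ & Range & $V$ & Theorem\\
\hline
\textsc{Triple-Search} & full sensing & no & $\rho<2/5$ & -- & \ref{thm:triple}\\
\textsc{Ten-Seats} & activation based & no & $\rho<1/7$ & -- & \ref{thm:seats}\\
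\textsc{Search-Withholding} & full sensing & no & $\rho<1/5$ & $\cO(n)$ & \ref{thm:withholding}\\
\textsc{Triple-Search-RRW} & full sensing & yes & $\rho<2/5$ & $2n+2$ & \ref{thm:switch}\\
\textsc{Ten-Seats-Probing} & activation based & yes & $\rho<1/7$ & $\cO(n^3)$ & \ref{thm:probing}\\
\hline
\end{tabular}
\caption{\label{tab:results}
Plain-packet algorithms for $1$-activating channels without collision detection.
For a fixed rate in the listed range, latency is $\cO(\beta)$ regardless of~$n$.
If $V$ is given, then latency on a perpetual channel is at most $\frac{V}{(1-\rho)^2}+\frac{\beta}{1-\rho}$ for every $\rho<1$.}
\end{table}

The difficulty is that each round may bring a new station, and each heard packet leaves open whether its sender has another one.
Such questions arise faster than one per round, so some rounds must settle several of them.
A station known to hold a packet can help by transmitting together with a set of candidates: if it is heard, then none of them has a packet.
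This uses up the helper's packet.
Our algorithms find new helpers at least as fast as unsettled questions accumulate.

Several ingredients come from earlier work.
Success/failure feedback was studied for stochastic traffic by Mehravari and Berger~\cite{MB} and Foss et al.~\cite{FHT}.
Using an additional transmitter to tell silence from collision is an old idea in that area, and it also underlies procedure Echo of Kowalski and Pelc~\cite{KP}.
Bender et al.~\cite{BKKP} synchronized stations by successful transmissions in a randomized algorithm that has constant throughput without collision detection.
Distributed stacks and listening before joining go back to the limited-sensing algorithms surveyed by Gallager~\cite{G}.
Identifying a station by its round of activation is taken from~\cite{AC}.
Our last algorithm uses protocol sequences in the sense of Massey and Mathys~\cite{MM}, specifically a variant of extended prime sequences; see Yang and Kwong~\cite{YK} and Shih et al.~\cite{SLZM}.

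\paragraph{An overview of the document.}
Section~\ref{sec:preliminaries} specifies the model and gives two ways to bound queues and latency.
Section~\ref{sec:algorithms} describes the three ad-hoc algorithms.
Section~\ref{sec:bounds} proves the bounds, first for ad-hoc channels and then for perpetual ones.
Section~\ref{sec:conclusion} lists the remaining questions.

\section{Technical Preliminaries}
\label{sec:preliminaries}

We use the model of~\cite{ACK}.
An execution is a sequence of synchronous rounds, and it starts with all queues empty.
A \emph{perpetual} channel has $n\ge2$ stations named $0,\ldots,n-1$.
An \emph{ad-hoc} channel has an unbounded supply of anonymous stations.

\paragraph{Feedback and injections.}
If exactly one station transmits in a round, then its packet is \emph{heard} and leaves its queue; we call this station the \emph{sender}.
Otherwise the round is \emph{void}.
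There is no collision detection, so all void rounds look alike.
Within a round, stations transmit, then receive feedback, then receive injected packets, and finally update their states.

A station is \emph{active} in a round if it begins the round with a packet, and \emph{passive} otherwise.
An injection into a passive station \emph{activates} it.
An adversary of \emph{type} $(\rho,\beta)$, where $\beta\ge1$, injects at most $\rho T+\beta$ packets in any $T$ consecutive rounds.
All adversaries in this paper are \emph{$1$-activating}: they activate at most one station in a round.
They may also inject into any active stations, including the sender of that round.

\paragraph{Categories of algorithms.}
All our algorithms are deterministic and \emph{plain-packet}: a message is a single packet, whose contents are never inspected.
None of them knows $\rho$ or~$\beta$.
In a \emph{full-sensing} algorithm, all stations follow the feedback from the first round on.
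In an \emph{activation-based} algorithm, a station without packets stays in its initial state, so it has no clock and no record of the feedback.
An ad-hoc algorithm runs on a perpetual channel, with the same guarantees, by treating each activation as the arrival of a new station.

\paragraph{Performance metrics.}
A packet injected in round $t_1$ and heard in round $t_2$ has delay $t_2-t_1$.
\emph{Latency} is the supremum of the delays, and \emph{queues} means the supremum of the total number of queued packets.
An algorithm for perpetual channels has \emph{strongly universal latency} if its latency is bounded for all $n$, $\beta$ and $\rho<1$, and there is a constant $\rho_0>0$ such that for $\rho<\rho_0$ it has a bound depending only on $\rho$ and~$\beta$.

Consider an interval of $T$ rounds.
Suppose that, at its end, $m$ of the packets injected during the interval have been heard and $q$ of them are still queued.
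We call the interval \emph{$(c,b)$-efficient} if
\[
T\le cm+(c-1)q+b .
\]

\begin{proposition}
\label{pro:efficient}
If $\rho<1/c$, then a $(c,b)$-efficient interval has at most $\Lambda=\frac{c\beta+b}{1-c\rho}$ rounds.
Suppose that the packets queued at the end of any round were all injected during a $(c,b)$-efficient interval ending with that round.
Then queues are at most $c\beta+b$ for $\rho\le1/c$, and latency is at most $\Lambda$ for $\rho<1/c$.
\end{proposition}

\begin{proof}
Since $m+q\le\rho T+\beta$, an efficient interval satisfies $(1-c\rho)T+q\le c\beta+b$.
This bounds both $T$ and~$q$.
A packet injected during the interval has waited at most $T$ rounds by the round that follows it.
\end{proof}

For large rates it is enough to count void rounds.

\begin{proposition}
\label{pro:void}
Let $\rho<1$.
Suppose that at most $V$ void rounds occur while any given packet is queued, counting the round of its injection.
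Then queues are at most $\frac{\rho V}{1-\rho}+\beta$ and latency is at most $\frac{V}{(1-\rho)^2}+\frac{\beta}{1-\rho}$.
\end{proposition}

\begin{proof}
Fix a round $t$, and define intervals $I_1,I_2,\ldots$ backwards in time.
Interval $I_1$ ends with round~$t$, and $I_{j+1}$ ends just before $I_j$ begins.
Each $I_j$ begins with the injection round of the oldest packet queued at its end, and it is empty if there is no such packet.
Stop at the first $r$ with $|I_r|\le V/(1-\rho)$.

For $j<r$, at least $|I_j|-V\ge\rho|I_j|$ packets are heard during~$I_j$.
No packet injected before $I_r$ remains queued at the end of~$I_r$.
So, for any $D\ge0$, the number of packets that are queued at the end of round $t$ or injected in the next $D$ rounds is at most
\[
\rho\Bigl(D+\sum_{j\le r}|I_j|\Bigr)+\beta-\rho\sum_{j<r}|I_j|
\ \le\ \frac{\rho V}{1-\rho}+\rho D+\beta .
\]
Taking $D=0$ bounds the queues.
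If a packet injected in round $t$ is not heard before round $t+D$, then at least $D-V$ packets are heard in rounds $t+1,\ldots,t+D$.
Hence $D-V\le\frac{\rho V}{1-\rho}+\rho D+\beta$, which gives the bound on latency.
\end{proof}

\section{Plain-Packet Broadcast Algorithms}
\label{sec:algorithms}

The algorithms schedule \emph{places}, which will be called tickets or seats.
A place is either \emph{vacant} or \emph{occupied} by one station that has a packet.
To \emph{query} a set of places means that their occupants transmit.
A \emph{countdown} queries sets $X_1\supset X_2\supset\cdots$ in consecutive rounds, dropping one place at a time, and stops as soon as a packet is heard.

\begin{proposition}
\label{pro:countdown}
If a packet is heard in round $i\ge2$ of a countdown, then the place in $X_{i-1}\setminus X_i$ is occupied.
If the first $i$ rounds are void, then either all of $X_1$ is vacant or $X_i$ has at least two occupied places.
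\end{proposition}

\begin{proof}
From one round to the next, the number of transmitting stations stays the same or falls by one.
The countdown stops when this number equals one.
\end{proof}

\subsection{Two full-sensing algorithms}

Every station with packets occupies one \emph{ticket}.
All stations keep copies of two lists of tickets, $P$ and~$K$.
The tickets in $K$ are known to be occupied, while those in $P$ may be vacant.
Initially $K$ is empty and $P$ consists of two vacant tickets.

After every round, a new ticket is appended to the rear of~$P$.
It is occupied by the station activated in that round, if there is one.
If a packet was heard, then all the tickets queried in that round are discarded and one more new ticket is put at the \emph{front} of~$P$.
The sender occupies this ticket if its queue is nonempty at the end of the round.

An execution is a sequence of \emph{stages}, and a heard packet always ends the stage.
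Let $x_1,x_2,\ldots$ be the tickets of $P$ when a stage begins, and let $z$ be the first ticket of~$K$.
There are two kinds of stages.

\begin{description}
\item[\textsc{Pair}.]
Perform the countdown $\{x_1,x_2\},\{x_1\}$.
If both rounds are void, then discard $x_1$ and $x_2$; such a stage is called \emph{idle}.

\item[\textsc{Search}$(w)$.]
Query $\{z,x_1,\ldots,x_w\}$.
If this round is void, then perform the countdown $\{x_1,\ldots,x_w\}$, $\{x_1,\ldots,x_{w-1}\},\ldots,\{x_1,x_2\}$.
If all its rounds are void, then move $x_1$ and $x_2$ to the rear of~$K$.
\end{description}
In either kind, if a packet is heard in the second or a later round of the countdown, then the ticket dropped most recently from the queried set moves to the rear of~$K$.

Only occupied tickets enter $K$, by Proposition~\ref{pro:countdown} and because a void first round of \textsc{Search}$(w)$ shows that one of $x_1,\ldots,x_w$ is occupied.
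Every discarded ticket is vacant or belongs to the sender, so no station with packets is left without a ticket.
Table~\ref{tab:stages} gives all the outcomes.

\begin{table}[ht]
\centering
\begin{tabular}{l|rrr|rrrr|rrrrr}
\hline
 & \multicolumn{3}{c|}{\textsc{Pair}} & \multicolumn{4}{c|}{\textsc{Search}$(3)$} & \multicolumn{5}{c}{\textsc{Search}$(4)$}\\
\hline
rounds $\ell$ & 1 & 2 & 2 & 1 & 2 & 3 & 3 & 1 & 2 & 3 & 4 & 4\\
packets heard $\mu$ & 1 & 1 & 0 & 1 & 1 & 1 & 0 & 1 & 1 & 1 & 1 & 0\\
change $\Delta K$ of $|K|$ & 0 & 1 & 0 & $-1$ & 0 & 1 & 2 & $-1$ & 0 & 1 & 1 & 2\\
change $\Delta P$ of $|P|$ & 0 & 1 & 0 & $-1$ & 0 & 1 & 1 & $-2$ & $-1$ & 0 & 2 & 2\\
\hline
\end{tabular}
\caption{\label{tab:stages} The possible outcomes of a stage, one per column.}
\end{table}

\paragraph{Algorithm \textsc{Triple-Search}.}
Before each stage, append vacant tickets to $P$ until $|P|=|K|+2$.
Then perform \textsc{Pair} if $K$ is empty, and \textsc{Search}$(3)$ otherwise.

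Every outcome of these stages has $\Delta P\le\Delta K$, so $|P|$ never exceeds $|K|+2$ between stages.

\paragraph{Algorithm \textsc{Search-Withholding}.}
Each stage is determined by the first of these rules that applies.
\begin{enumerate}
\item If $K$ is empty or a packet was heard in the preceding round, then perform \textsc{Pair}.
\item If $|P|\le2|K|+1$, then move the first ticket of $K$ to the front of $P$ and perform \textsc{Pair}.
\item Otherwise perform \textsc{Search}$(4)$.
\end{enumerate}

Every stage creates at least two tickets, and rule~3 applies only when $|P|\ge4$, so the required tickets exist.
Let $\Phi=|P|-2|K|$, which initially equals~$2$.
No outcome of \textsc{Pair} or \textsc{Search}$(4)$ increases~$\Phi$.
The move in rule~2 adds $3$ to $\Phi$, and it is made only when $\Phi\le1$.
So between stages we have
\begin{equation}
\label{eq:phi}
|P|\le2|K|+4 .
\end{equation}

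\subsection{An activation-based algorithm}

Without full sensing, a newly activated station does not know whether any other station has packets.
Algorithm \textsc{Ten-Seats} uses a schedule that works in either case.

Partition an execution into \emph{frames} by cutting after every round in which a packet is heard.
The $j$th round of a frame is its \emph{step}~$j$.
A station with packets has one of three roles.
\begin{itemize}
\item A \emph{newcomer} has an \emph{age} between $0$ and~$10$.
A station becomes a newcomer of age~$0$ at the end of its activation round, whatever the feedback in that round.
\item A \emph{seated} station occupies one of the seats $1,\ldots,10$.
Seats $3,\ldots,6$ form a \emph{block}, and so do seats $7,\ldots,10$.
\item A \emph{stacked} station belongs to a \emph{group} on a distributed stack and remembers the group's depth, with the top at depth~$0$.
It is either the group's \emph{leader} or a \emph{follower} with a rank between $1$ and~$5$.
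\end{itemize}
The leaders are the stations known to hold packets, like the occupants of $K$ above.

\paragraph{Transmissions.}
The following stations transmit.
\begin{center}
\begin{tabular}{ll}
\hline
step $1$ & those in seats $1,\ldots,10$\\
step $2$ & those in seats $2,\ldots,10$, and the leader at depth $0$\\
step $j$, for $3\le j\le6$ & those in seats $j,\ldots,6$\\
step $j$, for $7\le j\le10$ & those in seats $j,\ldots,10$\\
step $j\ge11$ & the station in seat $2$, and the newcomer of age $10$\\
\hline
\end{tabular}
\end{center}

\paragraph{Updates after a void step.}
Each newcomer that did not transmit increases its age by one.
If the step is at least $11$, then each stacked station increases its depth by one, and a newcomer that transmitted becomes a leader at depth~$0$.

\paragraph{Updates after a packet is heard in step $\ell$.}
All the changes below are simultaneous.
A sender whose queue is empty at the end of the round becomes passive and takes no new role.
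A newcomer of age $a\le9$ takes seat $10-a$.
If $3\le\ell\le6$, then a station in a seat $s\ge7$ moves to seat $s-\ell$.
The other stations act as follows.
\begin{enumerate}
\item[(a)] Case $\ell\in\{1,2,3,7\}$.
The sender takes seat~$1$, and any other station in a seat $s\in\{1,2\}$ moves to seat $s+1$.
If $\ell=2$, then the top group is popped: its follower of rank $r$ takes seat $r+3$, and all positive depths decrease by one.

\item[(b)] Case $\ell\in\{4,5,6,8,9,10\}$.
All depths increase by one, and a new group is formed at depth~$0$.
Its leader is the station in seat $\ell-1$.
The sender gets rank~$1$, and stations in seats $1$ and $2$ get ranks $2$ and~$3$.
At most two seats precede seat $\ell-1$ in its block; a station in the first of them gets rank~$4$, and a station in the second gets rank~$5$.

\item[(c)] Case $\ell\ge11$.
All depths increase by one.
A station in seat~$1$ becomes a leader at depth~$0$.
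A seated sender becomes a follower of rank~$1$ at depth~$0$.
A sender that was a newcomer becomes a leader at depth~$0$.
\end{enumerate}

The algorithm is activation based.
A newcomer needs only its age, which is smaller than the number of the current step.
A newcomer that transmits therefore knows that the step is at least~$11$, and it needs no more until the frame ends.
Every other seated or stacked station has observed the whole current frame.

We call a frame \emph{busy} if it begins with some station seated or stacked.

\begin{proposition}
\label{pro:invariant}
Throughout an execution of \textsc{Ten-Seats}, each seat has at most one occupant, the groups have consecutive depths starting from~$0$, and each group has exactly one leader and at most one follower of each rank.
If a busy frame reaches step~$11$, then at that point seats $1$ and $2$ are occupied, the other seats are vacant, and the stack is nonempty.
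Each step of such a frame from step~$11$ on adds one group to the stack.
\end{proposition}

\begin{proof}
We use induction on frames.
Newcomers have distinct ages, because the adversary is $1$-activating.
So after a frame of $\ell\le10$ steps they take distinct seats among $11-\ell,\ldots,10$.

If $\ell=1$, then the sender is the only seated station.
If $\ell=2$, then no station other than the sender is in seats $2,\ldots,10$, and the sender is the top leader if the stack is nonempty.
The released followers take seats among $4,\ldots,8$, which nobody else claims.

Steps $3,\ldots,6$ are a countdown on the first block, and steps $7,\ldots,10$ are a countdown on the second.
By Proposition~\ref{pro:countdown}, a block whose four steps are void is vacant.
So, for $3\le\ell\le10$, the rules give a role to every seated station.
Stations shifted from the second block land in seats $7-\ell,\ldots,10-\ell$, which the newcomers do not claim.
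For $\ell\in\{3,7\}$, this leaves seats $1,2,3$ free for rule~(a).
For the other values of $\ell$, seat $\ell-1$ is occupied by Proposition~\ref{pro:countdown}, so the new group has a leader.

Suppose that the first ten steps are void.
Then both blocks are vacant.
Since step~$2$ is void, seat~$2$ is occupied if and only if the stack is nonempty.
Since step~$1$ is void, seat~$1$ is occupied if and only if seat~$2$ is.
In a busy frame, both seats are therefore occupied and the stack is nonempty.
The station in seat~$2$ now transmits in every step.
A step is void exactly when a newcomer transmits as well, and this newcomer leads a new group.
When the frame ends, the station in seat~$1$ leads a new group and all the seats are free for the newcomers.

In a frame that is not busy, the first transmission is made by the oldest newcomer alone, so it is heard.
This station forms the only group if it still has packets.
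\end{proof}

\section{Upper Bounds on Queues and Latency}
\label{sec:bounds}

All the bounds in this section hold on channels without collision detection.

\subsection{Ad-hoc channels}

Algorithm \textsc{Quadruple-Round} has latency $2\beta+4$ at rate $\frac38$ when collisions can be detected~\cite{AC}.
We obtain a wider range of rates from weaker feedback.

\begin{theorem}
\label{thm:triple}
Against $1$-activating adversaries of type $(\rho,\beta)$ on an ad-hoc channel, the full-sensing plain-packet algorithm \textsc{Triple-Search} has queues at most $\frac52\beta+4$ if $\rho\le\frac25$, and latency at most $\frac{5\beta+8}{2-5\rho}$ if $\rho<\frac25$.
\end{theorem}

\begin{proof}
When an idle stage begins, $K$ is empty and $P$ consists of two vacant tickets, so no packet is queued.
The first stage of the execution is idle.
Partition the execution into \emph{epochs}, starting a new one with every idle stage.
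Each queued packet was injected during the current epoch.

By Table~\ref{tab:stages}, every stage that is not idle satisfies $\ell\le\frac52\mu+\frac32\Delta K$.
Consider the first $T$ rounds of an epoch, in which $m$ packets are heard and after which $q$ packets are queued.
They consist of at most two rounds of the idle stage, complete stages that are not idle, and at most two void rounds of an unfinished stage.
The list $K$ starts empty and ends with $|K|\le q$.
Summing over the stages gives $T\le\frac52m+\frac32q+4$.
Every prefix of an epoch is thus $(\frac52,4)$-efficient, and Proposition~\ref{pro:efficient} applies.
\end{proof}

Next we show that a positive rate does not require full sensing.

\begin{theorem}
\label{thm:seats}
Against $1$-activating adversaries of type $(\rho,\beta)$ on an ad-hoc channel, the activation-based plain-packet algorithm \textsc{Ten-Seats} has queues at most $7\beta+15$ if $\rho\le\frac17$, and latency at most $\frac{7\beta+15}{1-7\rho}$ if $\rho<\frac17$.
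\end{theorem}

\begin{proof}
Let $h$ be the number of groups.
A complete busy frame of $\ell$ steps, in which $h$ changes by $\Delta h$, satisfies
\begin{equation}
\label{eq:frame}
\ell\le7+4\Delta h .
\end{equation}
Indeed, $\Delta h\ge-1$ for $\ell=2$, and $\Delta h=0$ for $\ell\in\{1,3,7\}$.
In case~(b) we have $\Delta h=1$ and $\ell\le10$.
For $\ell\ge11$, Proposition~\ref{pro:invariant} gives $\Delta h=\ell-10$.
Similarly, an unfinished busy frame has $\Delta h\ge0$ and at most $10+\Delta h$ steps.

Suppose that $q\ge1$ packets are queued at the end of round~$t$.
Take the last frame that is not busy and begins no later than round $t+1$, and let its first round be $u+1$.
Let $s\ge u$ be the first round with an activation.
Every station that has packets at the end of a round in $[s,t]$ was last activated in this interval.

The station activated in round $s$ is heard in round $s+11$, which ends the frame.
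If $t\ge s+11$, then the rest of $[s,t]$ consists of $m-1$ complete busy frames and possibly an unfinished one, where $m$ counts the packets both injected and heard in $[s,t]$.
Each group has a leader, so $h\le q$ at the end of round~$t$.
Summing~\eqref{eq:frame} gives
\[
t-s+1\le12+7(m-1)+4q+10=7m+4q+15 .
\]
The final bound also holds if $t<s+11$.
So $[s,t]$ is $(7,15)$-efficient, and Proposition~\ref{pro:efficient} applies.
\end{proof}

\subsection{Full sensing in perpetual channels}

The following theorem disproves Conjecture~1 of~\cite{ACK}.
For $\rho\ge\frac15$, its bounds are within a constant factor of those given there for \textsc{Queue-Backoff}.

\begin{theorem}
\label{thm:withholding}
The full-sensing plain-packet algorithm \textsc{Search-Withholding}, which uses neither names nor~$n$, has strongly universal latency on $1$-activating perpetual channels.
Its latency is at most $\frac{5\beta+7}{1-5\rho}$ for $\rho<\frac15$.
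For every $\rho<1$, it has queues at most $\frac{\rho V}{1-\rho}+\beta$ and latency at most $\frac{V}{(1-\rho)^2}+\frac{\beta}{1-\rho}$, where $V=\cO(n)$.
\end{theorem}

\begin{proof}
We begin with small rates.
Call a boundary between stages \emph{quiet} if $K$ is empty and the preceding round was void.
The start of the execution is also quiet.
A ticket put at the front of $P$ is discarded in the \textsc{Pair} that immediately follows, and each stage removes a prefix of~$P$.
By~\eqref{eq:phi}, a station that has packets at a quiet boundary was therefore activated in the preceding four rounds.

Fix a round $t$, and take the last quiet boundary up to the end of this round.
Consider the interval that starts four rounds before this boundary, or in round~$1$ if there are fewer such rounds, and ends with round~$t$.
Let $T$, $m$ and $q$ refer to this interval.
All the packets heard or queued after the boundary, up to round~$t$, were injected during it.

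An idle stage that begins at a quiet boundary also ends at one, and a stage under rule~2 is never idle.
So every complete idle stage after our boundary directly follows a packet heard after the boundary.
These stages take at most $2m$ rounds.
Every other complete stage satisfies $\ell\le3\mu+2\Delta K$ by Table~\ref{tab:stages}, even when $\Delta K$ includes the move in rule~2.
An unfinished stage has at most three rounds, all void.
Hence
\[
T\le4+2m+(3m+2q)+3 .
\]
The interval is $(5,7)$-efficient, and Proposition~\ref{pro:efficient} gives the first bound.

For the other bounds, we show that $\cO(n)$ void rounds occur from the activation of a station until it becomes passive, and apply Proposition~\ref{pro:void}.
A stage has at most four void rounds.
After the stage of its activation, the station goes through at most three periods.

First, it waits in~$P$.
This list has at most $2n+4$ tickets, by~\eqref{eq:phi}.
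Apart from tickets put at the front, each stage removes at least one ticket from $P$, in the order of creation.
So within $2n+4$ stages the station is heard or enters~$K$.

Second, it may wait in~$K$.
Up to and including the stage in which it leaves, at most $n$ tickets leave $K$ and at most $n$ enter it.
So at most $2n$ stages modify~$K$.
The only stage under rule~2 or~3 that does not modify $K$ is a \textsc{Search}$(4)$ of two rounds, and it decreases $\Phi$ by one.
We have $-2n\le\Phi\le4$, and $\Phi$ increases only through rule~2, by at most $3n$ in total.
There are thus at most $5n+4$ such searches, and at most $7n+4$ stages under rules~2 and~3.
A stage under rule~1 that has a void round either modifies $K$ or is idle, and an idle stage is followed by a stage under rule~2 or~3.
So this period has $\cO(n)$ void rounds.
The station is heard in the stage in which it leaves~$K$.

Third, once heard, the station occupies $x_1$ in consecutive \textsc{Pair} stages until its queue is empty.
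Every void round in these stages puts another station into $K$, and no station leaves~$K$.
There are at most $n$ such rounds.
\end{proof}

Names allow us to keep the whole range of Theorem~\ref{thm:triple}.
Algorithm \textsc{Triple-Search-RRW} executes \textsc{Triple-Search} until $n$ consecutive rounds pass, none of which completes an idle stage.
Then it switches permanently to RRW~\cite{CKR}.
A token starts at station~$0$, its holder transmits whenever it has a packet, and every void round passes the token to the next name in cyclic order.

\begin{theorem}
\label{thm:switch}
The full-sensing plain-packet algorithm \textsc{Triple-Search-RRW}, which uses names and~$n$, has strongly universal latency on $1$-activating perpetual channels.
Its latency is at most $\frac{2n+2}{(1-\rho)^2}+\frac{\beta}{1-\rho}$ for $\rho<1$, and at most $7\cdot\frac{5\beta+8}{2-5\rho}$ for $\rho<\frac25$.
\end{theorem}

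\begin{proof}
An idle stage begins with no packets queued.
If a packet injected in round $t$ is still queued after round $t+n+1$, then none of the rounds $t+2,\ldots,t+n+1$ completes an idle stage, so the switch has occurred.
After the switch, a packet waits through at most $n$ void rounds.
Proposition~\ref{pro:void} with $V=2n+2$ gives the first bound.

Let $\rho<\frac25$ and $\Lambda=\frac{5\beta+8}{2-5\rho}$.
If there is no switch, then latency is at most $\Lambda$ by Theorem~\ref{thm:triple}.
Otherwise, the first $n-1$ of the rounds that cause the switch, together with the idle stage before them, form a prefix of an epoch.
This prefix is $(\frac52,4)$-efficient, so $n+1\le\Lambda$.
The first bound is then at most $\frac{50}{9}\Lambda+\frac53\beta\le7\Lambda$.
\end{proof}

\subsection{Activation-based broadcasting in perpetual channels}

An activation-based algorithm cannot make such a switch, because stations activated later would not know about it.
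We instead let stations leave \textsc{Ten-Seats} individually.

Let $p$ be the smallest prime with $p\ge2n$, so that $p\le4n$.
Define
\[
B=10n+10,\qquad A=4Bp^2,\qquad x(i,k)=2pk+(ik\bmod p).
\]
In algorithm \textsc{Ten-Seats-Probing}, an activated station is at first \emph{regular} and follows the rules of \textsc{Ten-Seats}.
It \emph{retires} at the end of a void round in any of these cases:
\begin{enumerate}
\item[(R1)] the round is the $A$th void round after its activation round;
\item[(R2)] it is in seats $3,\ldots,6$ and the step is $6$, or it is in seats $7,\ldots,10$ and the step is~$10$;
\item[(R3)] it is seated and the step is at least $n+10$.
\end{enumerate}
A retired station gives up its role and keeps a \emph{clock}, equal to the number of void rounds completed since it retired.
For $0\le k<p$, \emph{probe}~$k$ of the station named $i$ consists of the rounds that begin with its clock in
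\[
\bigl[\,A+2Bx(i,k),\ A+2Bx(i,k)+B\,\bigr) .
\]
These ranges are disjoint and contained in $[A,2A)$.
A retired station transmits exactly in the rounds of its probes.
Any station that ends a round with an empty queue returns to the initial state.

After a retirement, Proposition~\ref{pro:invariant} may fail; for example, a group may lack a leader.
The rules for regular stations remain well defined, because they refer only to a station's own variables and the feedback.
The only station to which they would give no role is one left in a block whose steps were all void, and such a station retires by~(R2).
The next proof does not use Proposition~\ref{pro:invariant}.

\begin{proposition}
\label{pro:probe}
Let $I$ be an interval in which a retired station $u$ transmits in every round, no other retired station transmits, and no station retires.
Then $I$ has fewer than $B$ void rounds.
\end{proposition}

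\begin{proof}
A round of $I$ is void exactly when a regular station transmits in it, and only $u$ can be heard.
A leader keeps its role until it is heard or retires.
So at most $n-1$ leaders are created during~$I$.

Consider the frame in which $I$ begins.
It has at most $n+9$ void steps numbered below $n+10$.
No station is seated during a later void step that belongs to~$I$, since it would retire by~(R3).
Such a step is therefore caused by a newcomer, which becomes a leader.

In the subsequent frames, step~$6$ cannot be void within $I$, since the station in seat~$6$ would retire by~(R2).
Each of these frames thus contributes at most five void rounds.
A complete frame has one step if no station is seated, and $\ell\in\{2,\ldots,6\}$ steps otherwise.
If $\ell\ge4$, then a regular station transmits in step $\ell-1$ and none does in step~$\ell$.
This station is in seat $\ell-1$, and it becomes a leader.

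If $\ell\in\{2,3\}$, then every seated station stays seated.
The possible moves are
\[
1\to2,\quad 2\to3,\quad 7\to4,\quad 8\to5,\quad 9\to6,\quad 10\to7 .
\]
After at most two such frames, a station is in seats $3,\ldots,6$, and the next frame has at least four steps.

These frames therefore contribute at most $2+2+5=9$ void rounds per leader created, and at most $9$ more at the end of~$I$.
The total is at most $(n+9)+9(n-1)+9<B$.
\end{proof}

\begin{theorem}
\label{thm:probing}
The activation-based plain-packet algorithm \textsc{Ten-Seats-Probing}, which uses names and~$n$, has strongly universal latency on $1$-activating perpetual channels.
Its latency is at most $\frac{3A+1}{(1-\rho)^2}+\frac{\beta}{1-\rho}$ for $\rho<1$, where $A=\cO(n^3)$, and at most $5\cdot\frac{7\beta+15}{1-7\rho}$ for $\rho<\frac17$.
\end{theorem}

\begin{proof}
We first show that a retired station $i$ becomes passive before its clock reaches~$2A$.
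Suppose otherwise, and let $W$ be the interval of rounds that begin with its clock in $[A,2A)$.
This interval has exactly $A$ void rounds, including its last round.
It contains all $p$ probes of~$i$, each with exactly $B$ void rounds.

Consider another station $j$.
If it retires during $W$, then it does not transmit again in $W$, because it first waits through $A$ void rounds.
So $j$ retires at most once during~$W$.
Moreover, all its probes that meet $W$ belong to a single period of retirement, which began before~$W$.

We claim that these probes meet at most one probe of~$i$.
During $W$ and that period, the clock of $i$ minus the clock of $j$ is a constant~$\delta$.
If probe $k$ of $i$ meets probe $k'$ of $j$, then
\[
\bigl|\,2B\bigl(x(i,k)-x(j,k')\bigr)-\delta\,\bigr|<B ,
\]
which determines the integer $x(i,k)-x(j,k')$.
If probe $l$ of $i$ also meets probe $l'$ of $j$, then
\[
x(i,k)-x(i,l)=x(j,k')-x(j,l') .
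\]
The four residues in this equation together contribute less than $2p$ in absolute value, so $k-l=k'-l'$.
Reducing the equation modulo $p$ now gives $(i-j)(k-l)\equiv0\pmod p$.
Since $0<|i-j|<p$, we obtain $k=l$, as claimed.

Each of the other $n-1$ stations thus affects at most two probes of~$i$, one by retiring and one by its own probes.
Since $p>2(n-1)$, some probe of $i$ satisfies the assumptions of Proposition~\ref{pro:probe}.
It has fewer than $B$ void rounds, which is a contradiction.

By (R1), at most $3A+1$ void rounds occur from the activation round of a station until it becomes passive.
Proposition~\ref{pro:void} gives the first bound.

Now let $\rho<\frac17$ and $\Lambda=\frac{7\beta+15}{1-7\rho}$.
If no station ever retires, then latency is at most $\Lambda$ by Theorem~\ref{thm:seats}.
Otherwise, consider the first round $t$ with a retirement.
Up to that point, the execution is one of \textsc{Ten-Seats}.
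Case (R2) does not occur, by Proposition~\ref{pro:countdown}.
Case (R3) does not occur either: by Proposition~\ref{pro:invariant}, the void steps $11,\ldots,n+10$ of a busy frame would add $n$ leaders to a nonempty stack.
So a station retires by (R1), at least $A$ rounds after its activation.
The proof of Theorem~\ref{thm:seats} shows that this activation lies in a $(7,15)$-efficient interval ending with round~$t$.
Hence $A\le\Lambda$, and the first bound is at most $\frac{49}{36}(3\Lambda+1)+\frac76\beta\le5\Lambda$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

On $1$-activating channels, strongly universal latency requires neither control bits nor collision detection.
It can be attained by anonymous full-sensing stations, and also by activation-based stations that know their names and~$n$.
On ad-hoc channels, bounded latency at a positive injection rate is possible even without full sensing.

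We do not claim that the rates $\frac25$, $\frac15$ and $\frac17$ are optimal.
In particular, we leave open whether a plain-packet algorithm without collision detection can reach the rate $\frac12$ of \textsc{Queue-Backoff} on ad-hoc channels.
We also leave open whether Theorem~\ref{thm:probing} holds for an algorithm that uses neither names nor~$n$, and whether its dependence on $n$ can be made linear.

\end{document}
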